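# Mini-Batch Sampling Alone Makes SGD Optimally Stable: Dimension-Free Total-Variation Bounds via Training Trajectories and via Terminal States

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic analyses of SGD usually add Gaussian noise to the algorithm, or replace its sampling noise by Gaussian noise. We show that the sampling noise itself suffices. After $K$ epochs of randomly initialized SGD on any training set of size $n$, deleting one example changes the law of the final weights by at most $2\sqrt{K\mathcal I/n}$ in total variation, on average over the example. Here $\mathcal I$ is the information that the weights carry about the *mini-batch schedule*. We bound it by Hessian traces and the run-to-run covariance of the weights. The result covers smooth nonconvex losses in every dimension and assumes nothing about the gradient noise. It bounds the generalization error of every bounded loss and the advantage of every membership inference attack on the final weights. It is also optimal: on convex losses with bounded Hessian trace, plain SGD attains the best trade-off between accuracy and this form of stability among all algorithms, up to a universal constant.

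## 1 Introduction

The noise of stochastic gradient descent (SGD) is widely believed to keep the trained model from depending too much on any one example. For *injected* noise this is a theorem. Langevin dynamics is stable in distribution, with a bound of order $1/n$ that grows polynomially in the training time, even on nonconvex losses (Mou et al., 2018). For SGD itself, the standard argument compares two runs that use the same mini-batches (Hardt et al., 2016). This cancels the sampling noise, and at a constant learning rate on nonconvex losses the resulting bound grows exponentially in time.

Mutual information bounds (Xu and Raginsky, 2017) face a similar obstacle. They are usually applied to SGD through an auxiliary noisy process, at the price of a residual term (Neu et al., 2021; Wang and Mao, 2022; Peng et al., 2026).

Wang and Mao (2024) proposed using the noise that SGD already has. They model it by a Gaussian with the same covariance, which turns SGD into a discretized stochastic differential equation (SDE). Their Theorem 4.2 compares the output with that of a leave-one-out run, and suggests a generalization error of order $\sqrt{b/\eta}/n$ for batch size $b$ and learning rate $\eta$. However, the error of the SDE approximation is not bounded. Their trajectory bounds need an invertible noise covariance, which forces fewer parameters than examples, and their terminal-state bounds need a quadratic loss. Hyland and Tople (2019) studied the corresponding privacy question experimentally and found that the weight distributions of neural networks are not Gaussian.

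We ask whether SGD itself hides its training examples, and how well. Our starting point is that deleting an example is the same as conditioning on never sampling it. Stability is therefore governed by what the weights reveal about the mini-batches. Our contributions are as follows.

- We give a trajectory-based bound for every optimizer that samples its batches independently (Theorem 3.1). If each iterate says little about the batch that produced it, then the last iterate says little about whether a given example was used at all.
- For SGD, the trajectory sum equals a single terminal-state quantity (Theorem 4.1). This gives a dimension-free bound of order $(\eta T/n)\sqrt{b/\eta}$ after $T$ steps on nonconvex losses (Corollary 4.1). To our knowledge, it is the first total-variation bound for SGD without injected noise that holds for every training set and stays nontrivial over many epochs.
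- We prove matching lower bounds. In particular, on convex losses with bounded Hessian trace, no algorithm of the same accuracy is more stable than plain SGD by more than a constant factor (Theorem 5.1).

## 2 Preliminary

**Notation.** We write $\mathrm{TV}$ for total variation distance, $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for squared Hellinger distance, and $h$ for differential entropy. The nuclear norm is $\|\cdot\|_*$, the standard basis is $e_1,e_2,\dots$, and $\Phi$ is the standard normal distribution function. Logarithms are natural.

**Expected Generalization Error.** An algorithm $\mathcal A$ receives $S=(Z_1,\dots,Z_n)\sim\mu^n$ and outputs $W\in\mathbb R^d$. It trains with a loss $f(w,z)$ and is evaluated with any measurable loss $\ell(w,z)\in[0,M]$, such as the 0–1 loss. Let $L_\mu(w)=\mathbb E_{Z\sim\mu}\ell(w,Z)$ and $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$. The expected generalization error is $\mathcal E_\mu(\mathcal A)=\mathbb E[L_\mu(W)-L_S(W)]$.

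**Mini-Batch Optimizers and SGD.** Fix a sample $s=(z_1,\dots,z_n)$. The batches $B_1,\dots,B_T$ are independent uniform subsets of $[n]$ of size $b\le n/2$. Put
$$p=b/n,\qquad K=pT,$$
so that $K$ is the number of epochs. A *mini-batch optimizer* draws its state $W_0$ independently of the data and the batches. It then draws $W_t$ from a kernel that depends only on $t$, $W_{t-1}$ and $(z_i)_{i\in B_t}$. SGD is the case
$$W_t=W_{t-1}-\eta_t\nabla f_{B_t}(W_{t-1}),\qquad f_B=\frac1{|B|}\sum_{i\in B}f(\cdot,z_i).$$
We write $f_s=f_{[n]}$ and $H_t=\nabla^2f_{B_t}(W_{t-1})$.

**Leave-One-Out Stability.** Let $s^{-i}$ be $s$ without $z_i$. On $s^{-i}$ an optimizer keeps the same $b$, $T$ and update rule. With $\mathcal A(s)$ denoting the law of the output, define
$$\delta_i(s)=\mathrm{TV}\big(\mathcal A(s),\mathcal A(s^{-i})\big),\qquad \gamma_i(s)=\mathrm{Hel}^2\big(\mathcal A(s),\mathcal A(s^{-i})\big),\qquad \Delta(s)=\frac1n\sum_i\delta_i(s).$$
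Consider an observer who knows all of $s$ and sees the output exactly, but does not know the random seed. Then $\delta_i(s)$ is that observer's best advantage in deciding whether $z_i$ was used. Every mini-batch optimizer satisfies $\delta_i(s)\le1-(1-p)^T\le K$, which says almost nothing after a few epochs.

The following consequences of stability are standard.

**Lemma 2.1.** *For every algorithm, $|\mathcal E_\mu(\mathcal A)|\le2M\,\mathbb E\Delta(S)$, and*
$$\sqrt{\mathbb EL_\mu(W)}\le\sqrt{\mathbb EL_S(W)}+2\sqrt{\frac Mn\,\mathbb E\sum_i\gamma_i(S)}.$$

All proofs are in the appendix.

## 3 Stability Bounds Via Full Trajectories

For a fixed sample, define the *schedule information*
$$\mathcal I_T(s)=\sum_{t=1}^TI(W_t;B_t\mid S=s).$$
This quantity does not involve $\mu$. It also does not condition on the previous iterate, unlike the usual step-by-step decompositions. Given $W_{t-1}$, one SGD step typically reveals the whole batch. Without that conditioning, the randomness accumulated in earlier steps masks it.

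We first show that information about a batch must be shared among the examples.

**Lemma 3.1.** *Let $B$ be a uniform $b$-subset of $[n]$ and $Y$ any random variable. Then*
$$\sum_{i=1}^nI\big(Y;\mathbb 1\{i\in B\}\big)\le2I(Y;B).$$

Conditioning on $i\notin B_t$ replaces step $t$ by a leave-one-out step and leaves the earlier steps unchanged. Doing this one step at a time gives our main inequality.

**Theorem 3.1.** *For every mini-batch optimizer and every sample $s$,*
$$\sum_{i=1}^n\delta_i(s)^2\le4K\,\mathcal I_T(s),\qquad\sum_{i=1}^n\gamma_i(s)\le8(4K+1)\,\mathcal I_T(s).$$
*In particular,*
$$\Delta(s)\le2\sqrt{\frac{K\,\mathcal I_T(s)}n}=\frac2n\sqrt{bT\,\mathcal I_T(s)}.\tag{1}$$

Thus at most $4K\mathcal I_T(s)/\rho^2$ examples can be detected with advantage above $\rho$. No expansion factor appears, because later updates cannot increase total variation, however fast they separate individual trajectories. Lemma 2.1 and Jensen's inequality give the following.

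**Corollary 3.1.** *For every mini-batch optimizer,*
$$|\mathcal E_\mu(\mathcal A)|\le\frac{4M}n\sqrt{bT\,\mathbb E\mathcal I_T(S)},\qquad\sqrt{\mathbb EL_\mu(W_T)}\le\sqrt{\mathbb EL_S(W_T)}+\sqrt{\frac{32M(4K+1)\,\mathbb E\mathcal I_T(S)}n}.$$

**Remark 3.1.** The SDE is not a reliable proxy for this kind of stability when $d\ge n$. Take $f(w,z)=-\langle w,z\rangle$, $z_i=e_i$ and $W_0\sim\mathcal N(0,\sigma^2I_d)$. One step of the discretized SDE adds a nondegenerate Gaussian to coordinate $i$ exactly when $z_i$ is present. Hence $\Delta(s)\to1$ as $\sigma\to0$, whereas one step of SGD has $\Delta(s)\le b/n$.

## 4 Stability Bounds Via Terminal State

We now evaluate $\mathcal I_T$ for SGD.

**Assumption 1.** Each $f(\cdot,z)$ is $C^2$ with $\|\nabla^2f(w,z)\|\le\beta$, the learning rates satisfy $\eta_t\beta\le1/2$, and $W_0\sim\mathcal N(0,\sigma^2I_d)$.

Convexity is not assumed, and the gradient noise may have any distribution and any rank. For a fixed sample, let
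$$\Lambda_T=\mathrm{Cov}(W_T\mid S=s),\qquad\chi_t=-\mathbb E\big[\log\det(I_d-\eta_tH_t)\mid S=s\big].$$
The first is the covariance of the weights over random seeds. The second is the mean volume contraction at step $t$, which is $\eta_t\,\mathbb E\operatorname{tr}H_t$ to first order.

**Theorem 4.1.** *Under Assumption 1, for every sample $s$,*
$$\mathcal I_T(s)=I(W_T;B_1,\dots,B_T\mid S=s)=h(W_T\mid S=s)-h(W_0)+\sum_{t=1}^T\chi_t.\tag{2}$$
*Consequently,*
$$\Delta(s)\le\frac2n\sqrt{bT\Big(\frac12\log\det\frac{\Lambda_T}{\sigma^2}+\sum_{t=1}^T\chi_t\Big)},$$
*and*
$$\mathcal I_T(s)\le\frac{\operatorname{tr}\Lambda_T-d\sigma^2}{2\sigma^2}+\frac32\sum_{t=1}^T\eta_t\,\mathbb E\big[\|H_t\|_*\mid S=s\big].\tag{3}$$

So for SGD the trajectory-based and terminal-state-based quantities coincide. The terminal-state bound of Wang and Mao (2024, Theorem 4.1) also contains a log-determinant, but it needs the covariance of the weights across training sets. Here every term is determined by runs on the one available sample.

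The next result is explicit and free of the dimension.

**Corollary 4.1.** *Let Assumption 1 hold with $\eta_t=\eta$. Suppose that for all $w$ and $z$,*
$$\|\nabla^2f(w,z)\|_*\le\Gamma,\qquad\|w-\eta\nabla f(w,z)\|^2\le\|w\|^2+2\eta c.\tag{4}$$
*Put $A=\frac32\Gamma+c/\sigma^2$. Then for every sample $s$,*
$$\Delta(s)\le2K\sqrt{\frac{\eta A}b}=\frac{2\eta T}n\sqrt{\frac{bA}\eta},$$
*and $|\mathcal E_\mu(\mathcal A)|$ is at most $2M$ times this bound.*

The second condition in (4) holds for every nonnegative convex loss under Assumption 1, with $c=\sup_zf(0,z)$. For a nonconvex example, take the network $\sum_ja_j\tanh\langle w_j,x\rangle$ with logistic loss, $\|x\|\le1$ and fixed outer weights $\|a\|_1\le1$. For $\eta\le1/4$ it satisfies (4) with $\Gamma=2$ and $c=1$, at any width and input dimension.

Corollary 4.1 establishes the $\sqrt{b/\eta}/n$ scaling for SGD itself, with linear dependence on the training time $\eta T$. Equivalently, a typical example stays hidden for order $\sqrt{b/(\eta A)}$ epochs.

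We next compare with the deterministic PAC-Bayes bound of Clerico et al. (2025). The mean of its complexity term is
$$\mathcal B_T=\mathbb E\Big[\frac{\|W_T\|^2-\|W_0\|^2}{2\sigma^2}+\sum_t\chi_t\Big],$$
and its in-expectation counterpart is $|\mathcal E_\mu(\mathcal A)|\le M\sqrt{\mathcal B_T/(2n)}$. By (2), $\mathcal B_T$ is the sum of $\mathbb E\mathcal I_T(S)$ and the usual PAC-Bayes divergence from the initialization. For a fixed number of epochs, it now suffices that *either* summand be small.

**Corollary 4.2.** *Under Assumption 1, if $\mathcal B_T$ is finite, then*
$$|\mathcal E_\mu(\mathcal A)|\le M\sqrt{\frac{32K}{32K+1}\cdot\frac{\mathcal B_T}{2n}}.$$

Assumption 1 makes each update invertible. Large learning rates and piecewise smooth losses cost one more term.

**Proposition 4.1.** *Fix $s$ and let $W_0\sim\mathcal N(0,\sigma^2I_d)$. Suppose that for each update map, $\mathbb R^d$ is, up to a null set, a countable disjoint union of open sets on which the map is a $C^1$ diffeomorphism onto its image. Let $m_t$ count the preimages of $W_t$ in these sets under the map used at step $t$. If $\|W_T\|^2$, $\log m_t$ and $\log|\det(I_d-\eta_tH_t)|$ are integrable, then*
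$$\mathcal I_T(s)\le\frac12\log\det\frac{\Lambda_T}{\sigma^2}+\sum_{t=1}^T\mathbb E\log\frac{m_t}{|\det(I_d-\eta_tH_t)|}.$$

## 5 Tightness and Optimality

**The Role of Sampling.** The stability above is not merely an effect of the random initialization. Take $d=b=1$ and $f(w,z)=-zw$, with half of the $z_i$ equal to $1$ and half equal to $-1$. Let $K$ be an integer and $\sigma=\eta K/10$. Then $\chi_t=0$ and $\Lambda_T=\sigma^2+\eta^2Kn$, so Theorem 4.1 gives
$$\Delta(s)\le\sqrt{\frac{2K}n\log\Big(1+\frac{100n}K\Big)}.$$
This tends to zero whenever $K=o(n)$.

In contrast, $T$ steps of full-batch gradient descent output $W_0$, and so do $K$ complete epochs of random reshuffling. Deleting any example shifts either output by at least $10\sigma$. Both methods therefore have $\Delta(s)\ge2\Phi(5)-1>0.999$.

**Tightness for Generalization.** The first bound of Corollary 3.1, including its dependence on the number of epochs, is attained up to a constant.

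**Proposition 5.1.** *For all $n\ge2b$, $K\ge1$ and $x\in(0,1]$, there is a problem with linear training loss and 0–1 evaluation loss on which SGD satisfies Assumption 1 and*
$$\sup_s\sqrt{K\mathcal I_T(s)/n}\le x,\qquad\mathcal E_\mu(\mathcal A)\ge x/50.$$

**Optimality Among All Algorithms.** Let $\mathcal P(\Gamma,G,D)$ be the class of pairs $(f,s)$, in any dimension, with the following properties:

1. Each $f(\cdot,z)$ is convex and $C^2$, with $\operatorname{tr}\nabla^2f(w,z)\le\Gamma$.
2. The function $f_s$ has a minimizer $w^*$ with $\|w^*\|\le D$ and $\frac1n\sum_i\|\nabla f(w^*,z_i)\|^2\le G^2$.

The last quantity is the trace of the gradient noise covariance at the minimum. Call an algorithm *$\alpha$-accurate* if $\mathbb Ef_s(W)-\min f_s\le\alpha$ on the whole class.

**Theorem 5.1.** *Let $n\ge4$ and $0<\alpha\le2^{-11}\min\{\Gamma D^2,G^2/\Gamma\}$, and put*
$$\Psi=\frac{GD^2\sqrt\Gamma}{n\,\alpha^{3/2}}.$$

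*(a) Run SGD with $b=1$, $\eta=\alpha/(4G^2)$, $\sigma^2=\alpha/(4\Gamma)$ and $T=\lceil16D^2G^2/\alpha^2\rceil$, and output a uniformly chosen iterate among $W_0,\dots,W_{T-1}$. This algorithm is $\alpha$-accurate and has $\Delta(s)\le\min\{1,28\Psi\}$ on $\mathcal P(\Gamma,G,D)$.*

*(b) Every $\alpha$-accurate randomized algorithm has $\Delta(s)\ge2^{-17}\min\{1,\Psi\}$ for some pair in $\mathcal P(\Gamma,G,D)$.*

Part (b) allows clipping, noise injection and unlimited computation. None of these improves on plain SGD by more than a constant factor. For example, let $\Gamma=G=D=1$ and $\alpha=n^{-3/5}$. Then SGD uses each example order $n^{1/5}$ times and still has $\Delta(s)=O(n^{-1/10})$, which is the best possible order.

With the parameters in (a), $\Psi$ is of order $K\sqrt{\eta\Gamma}$. The dependence on the number of epochs, the learning rate and the Hessian trace given by (1) and (3) is therefore sharp. Table 1 summarizes our results.

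*Table 1: Bounds on $\Delta(s)$, up to universal constants.*

| Result | Bound | Conditions |
|---|---|---|
| Theorem 3.1 | $\sqrt{K\mathcal I_T/n}$ | Any mini-batch optimizer |
| Theorem 4.1 | $\frac1n\sqrt{bT\big(\frac12\log\det(\Lambda_T/\sigma^2)+\sum_t\chi_t\big)}$ | SGD under Assumption 1 |
| Corollary 4.1 | $K\sqrt{\eta A/b}$ | Also (4); nonconvex and dimension-free |
| Theorem 5.1 | $\min\{1,GD^2\sqrt\Gamma/(n\alpha^{3/2})\}$ | Convex; optimal among all algorithms |

## 6 Other Related Literature

Total-variation stability was used for adaptive data analysis by Bassily et al. (2016), and for unlearning by Ullah et al. (2021), who obtain it from subsampling or injected noise. Averaging a divergence over the deleted example follows Feldman and Steinke (2018). Blanc (2023) shows that subsampling alone limits information leakage when each query has few possible answers. Our updates are real-valued and may reveal their whole batch.

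Ma et al. (2022) show that noisy SGD attains privacy level $n^{-1/4}$ at accuracy about $n^{-1/2}$ on classes of overparameterized smooth convex problems. Theorem 5.1 gives the same exponents without added noise, for our weaker average notion. Related dimension-free rates for private linear prediction appear in Arora et al. (2022). Tuci et al. (2026) relate generalization to volume contraction through a fractal dimension, in a bound that retains a mutual information term.

Several ingredients of our proofs come from elsewhere. Reading an entropy increment as information about a single step, and deducing approximate invariance, is the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015). For random diffeomorphisms, the link between this information and volume contraction appears in Baxendale (1989). Duvenaud et al. (2016) and Clerico et al. (2025) track the density of the initialization through gradient descent. The telescoping in the first half of Theorem 3.1 is standard Markov chain perturbation, and the lower bound is of Assouad type. Our contribution is the reduction of leave-one-out stability to schedule information, and the optimal bounds that follow from it.

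## 7 Limitations and Future Works

Our guarantee holds for every training set, but only on average over its examples. It is weaker than differential privacy, and a few examples may be exposed. It requires the seed and the intermediate iterates to stay hidden. It also requires independently sampled batches, as the reshuffling example shows.

The bounds grow with time and may be vacuous for long runs on large networks, which we have not measured. For $K\gg1$, Corollary 4.2 barely improves on the earlier generalization bound. The gain in that regime is the stability guarantee, together with the replacement of $\mathcal B_T$ by $K\mathcal I_T$ when the latter is smaller. Two problems remain open: bounding the multiplicities in Proposition 4.1 for practical networks, and finding dimension-free estimates of $\mathcal I_T$ for momentum and adaptive methods.

# Supplementary Material

## A Some Useful Facts

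Both $\mathrm{TV}$ and $\mathrm{Hel}^2$ are jointly convex and do not increase under a Markov kernel. We also use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{D_{KL}}/2}$ and the Donsker–Varadhan inequality $\mathrm{D_{KL}}(Q\|P)\ge\mathbb E_Qg-\log\mathbb E_Pe^g$.

The divergence between Bernoulli laws satisfies
$$\mathrm{kl}(u\|p)=\sup_{a\in\mathbb R}\big[au-\log(1-p+pe^a)\big].\tag{5}$$
The supremum may be restricted to $a\ge0$ when $u\ge p$, and to $a\le0$ when $u\le p$. Since $\log(1-p+pe^a)\le p(e^a-1)$, and $e^a-1-a\le a^2$ for $a\le1$, we get
$$a(u-p)\le\mathrm{kl}(u\|p)+pa^2\qquad\text{for all }a\le1.\tag{6}$$

Finally, Theorem 1 of Xu and Raginsky (2017) gives, for a loss in $[0,M]$ and any law $P$ that does not depend on $S$,
$$\mathcal E_\mu(\mathcal A)^2\le\frac{M^2}{2n}I(W;S)\le\frac{M^2}{2n}\,\mathbb E\,\mathrm{D_{KL}}\big(\mathcal A(S)\|P\big).\tag{7}$$

## B Omitted Proofs in Sections 2 and 3

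### B.1 Proof of Lemma 2.1

Let $J$ be uniform on $[n]$ and independent of $S$. Let $P$ and $Q$ be the laws of $(S,J,W)$ when $W\sim\mathcal A(S)$ and $W\sim\mathcal A(S^{-J})$, respectively. Then
$$\mathrm{TV}(P,Q)=\mathbb E\Delta(S),\qquad\mathrm{Hel}^2(P,Q)=\frac1n\mathbb E\sum_i\gamma_i(S).$$
Under $Q$, the variables $W$ and $Z_J$ are independent, so $L_\mu(W)$ and $\ell(W,Z_J)$ have the same mean. Their difference lies in $[-M,M]$ and has mean $\mathcal E_\mu(\mathcal A)$ under $P$. This gives the first claim.

For any $g$ with values in $[0,M]$, the triangle inequality in $L^2$ gives $|\sqrt{\mathbb E_Pg}-\sqrt{\mathbb E_Qg}|\le\sqrt M\,\mathrm{Hel}(P,Q)$. Applying this to $g=L_\mu(W)$ and to $g=\ell(W,Z_J)$ gives the second claim. ∎

### B.2 Proof of Lemma 3.1

Let $X_i=\mathbb 1\{i\in B\}$. We claim that if $a_1,\dots,a_n$ are all nonnegative or all nonpositive, then
$$\mathbb E\,e^{\sum_ia_iX_i}\le\prod_i(1-p+pe^{a_i}).\tag{8}$$
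In the first case, write $e^{a_iX_i}=1+(e^{a_i}-1)X_i$, expand the product, and use $\Pr(U\subseteq B)\le p^{|U|}$ for $U\subseteq[n]$. In the second case, write $e^{a_iX_i}=e^{a_i}+(1-e^{a_i})(1-X_i)$ and use $\Pr(U\cap B=\emptyset)\le(1-p)^{|U|}$. All coefficients in both expansions are nonnegative, so (8) follows.

Fix a value $y$ and put $u_i=\Pr(X_i=1\mid Y=y)$. By Donsker–Varadhan and (8),
$$\mathrm{D_{KL}}(P_{B|y}\|P_B)\ge\sum_i\big[a_iu_i-\log(1-p+pe^{a_i})\big].$$
By (5), optimizing over nonnegative vectors shows that the left side is at least $\sum_{i:u_i>p}\mathrm{kl}(u_i\|p)$. Nonpositive vectors give the same bound for the indices with $u_i<p$. Add the two inequalities and average over $y$. ∎

### B.3 Proof of Theorem 3.1

Fix $s$ and $i$. Let $q_t$ and $q_t'$ be the laws of $W_t$ when training on $s$ and on $s^{-i}$. Put $X_t=\mathbb 1\{i\in B_t\}$ and $I_{t,i}=I(W_t;X_t)$, both for the run on $s$. Lemma 3.1 gives
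$$\sum_i\sum_tI_{t,i}\le2\mathcal I_T(s).\tag{9}$$

Let $r_t^x$ be the law of $W_t$ given $X_t=x$, and let $P_t'$ be the transition kernel of step $t$ on $s^{-i}$. The batch $B_t$ is independent of $W_{t-1}$. Given $X_t=0$, it is a uniform $b$-subset of $[n]\setminus\{i\}$. Therefore
$$r_t^0=q_{t-1}P_t',\qquad q_t'=q_{t-1}'P_t',\qquad q_0=q_0'.\tag{10}$$

*Total variation.* By (10) and the triangle inequality,
$$\mathrm{TV}(q_t,q_t')\le\mathrm{TV}(q_t,r_t^0)+\mathrm{TV}(q_{t-1},q_{t-1}').$$
Since $q_t=(1-p)r_t^0+pr_t^1$, we have $(1-p)(q_t-r_t^0)=p(r_t^1-q_t)$. Also $p\,\mathrm{D_{KL}}(r_t^1\|q_t)\le I_{t,i}$. Pinsker's inequality and $p\le1/2$ give
$$\mathrm{TV}(q_t,r_t^0)\le\frac p{1-p}\sqrt{\frac{I_{t,i}}{2p}}\le\sqrt{2pI_{t,i}}.$$
Summing over $t$ and applying Cauchy–Schwarz yields $\delta_i(s)^2\le2K\sum_tI_{t,i}$. With (9) this proves the first inequality. Another application of Cauchy–Schwarz gives (1).

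*Hellinger distance.* The law $q_t'$ arises by conditioning the run on $s$ on the event $X_1=\dots=X_t=0$, which has positive probability. Hence $q_t'\ll q_t$. Put
$$\varphi=\sqrt{dq_t'/dq_t},\qquad u(w)=\Pr(X_t=1\mid W_t=w),$$
and take expectations under $q_t$. Then $dr_t^0/dq_t=(1-u)/(1-p)$, $\mathbb Eu=p$ and $\mathbb E\,\mathrm{kl}(u\|p)=I_{t,i}$. Write
$$v_t=\mathrm{Hel}^2(q_t,q_t')=\mathbb E(1-\varphi)^2=2-2\,\mathbb E\varphi.$$
By (10) and the inequality $\sqrt y\le(1+y)/2$,
$$v_{t-1}\ge\mathrm{Hel}^2(r_t^0,q_t')=2-2\,\mathbb E\Big[\varphi\sqrt{\tfrac{1-u}{1-p}}\Big]\ge v_t+\frac{\mathbb E[\varphi(u-p)]}{1-p}=v_t-\frac{\mathbb E[(1-\varphi)(u-p)]}{1-p}.$$
Let $\theta=1/(4K+1)$. Since $\varphi\ge0$, we may apply (6) pointwise with $a=\theta(1-\varphi)\le1$. This gives $\mathbb E[(1-\varphi)(u-p)]\le I_{t,i}/\theta+p\theta v_t$, and hence
$$v_t\le v_{t-1}+2I_{t,i}/\theta+2p\theta v_t.$$
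Let $v^*=\max_{t\le T}v_t$. Since $v_0=0$, summing gives $v^*\le\frac2\theta\sum_tI_{t,i}+2K\theta v^*$. As $2K\theta\le1/2$,
$$\gamma_i(s)\le v^*\le4(4K+1)\sum_tI_{t,i}.$$
Now sum over $i$ and use (9). ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.1

Fix $s$. The map $w\mapsto w-\eta_t\nabla f_B(w)$ is the identity plus a $C^1$ map with Lipschitz constant at most $1/2$. It is therefore a $C^1$ diffeomorphism of $\mathbb R^d$, with Jacobian determinant in $[2^{-d},(3/2)^d]$. Each $W_t$ thus has a bounded density and a finite second moment, also conditionally on the batches. So all entropies below are finite.

Since $B_t$ is independent of $W_{t-1}$, a change of variables gives $h(W_t\mid B_t)=h(W_{t-1})-\chi_t$. Hence
$$I(W_t;B_t)=h(W_t)-h(W_{t-1})+\chi_t.$$
The sum over $t$ telescopes to the right side of (2). The same change of variables for the composed map gives $h(W_T\mid B_1,\dots,B_T)=h(W_0)-\sum_t\chi_t$, which proves the other equality in (2).

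The Gaussian maximizes entropy for a given covariance, and $\log y\le y-1$. Therefore
$$h(W_T)-h(W_0)\le\frac12\log\det\frac{\Lambda_T}{\sigma^2}\le\frac{\operatorname{tr}\Lambda_T-d\sigma^2}{2\sigma^2}.$$
The first inequality and (1) give the bound on $\Delta(s)$. For (3), apply $-\log(1-y)\le y+y^2\le\frac32|y|$, valid for $|y|\le1/2$, to the eigenvalues of $\eta_tH_t$. ∎

### C.2 Proof of Corollary 4.1 and Its Examples

A batch update is an average of single-example updates. By (4) and convexity of the squared norm, $\|W_t\|^2\le\|W_{t-1}\|^2+2\eta c$. Thus $\operatorname{tr}\Lambda_T\le\mathbb E\|W_T\|^2\le d\sigma^2+2\eta cT$, and (3) gives $\mathcal I_T(s)\le\eta TA$. Substitute this into (1) and use Lemma 2.1.

If $f$ is nonnegative, convex and $\beta$-smooth, then $\langle w,\nabla f(w,z)\rangle\ge f(w,z)-f(0,z)$ and $\|\nabla f(w,z)\|^2\le2\beta f(w,z)$. For $\eta\beta\le1$, expanding the square gives $\|w-\eta\nabla f(w,z)\|^2\le\|w\|^2+2\eta f(0,z)$.

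For the network $g(w)=\sum_ja_j\tanh\langle w_j,x\rangle$, use $|\tanh'|\le1$, $|\tanh''|\le1$ and $|y\tanh'y|\le1/2$. These give $\|\nabla g\|\le1$, $\|\nabla^2g\|_*\le1$ and $|\langle w,\nabla g\rangle|\le1/2$. The first two derivatives of the logistic loss are bounded by $1$. Hence $\|\nabla^2f\|_*\le2$ and $\|w-\eta\nabla f\|^2\le\|w\|^2+\eta+\eta^2\le\|w\|^2+2\eta$. ∎

### C.3 Proof of Corollary 4.2

Let $P=\mathcal N(0,\sigma^2I_d)$. For each $s$,
$$\mathrm{D_{KL}}(\mathcal A(s)\|P)=h(W_0)-h(W_T\mid S=s)+\frac{\mathbb E[\|W_T\|^2-\|W_0\|^2\mid S=s]}{2\sigma^2}.$$
Adding (2) and averaging gives $\mathcal B_T=\mathbb E\,\mathrm{D_{KL}}(\mathcal A(S)\|P)+\mathbb E\mathcal I_T(S)$. By (7) and Corollary 3.1,
$$\mathcal B_T\ge\frac{n\,\mathcal E_\mu(\mathcal A)^2}{M^2}\Big(2+\frac1{16K}\Big).$$
Rearranging proves the claim. ∎

### C.4 Proof of Proposition 4.1

By induction, $W_t$ has a density $q_t$. If $F$ is the update map for batch $B$ at step $t$, then
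$$q_t(y\mid B)=\sum_{w:F(w)=y}\frac{q_{t-1}(w)}{|\det DF(w)|}.$$
At $(y,B)=(W_t,B_t)$, let $\pi_t$ be the fraction of this sum contributed by $w=W_{t-1}$. It is the conditional probability of the realized preimage. Its mean negative logarithm is a conditional entropy, so $0\le\mathbb E[-\log\pi_t]\le\mathbb E\log m_t$. Almost surely,
$$\sum_t\log\frac{q_t(W_t\mid B_t)}{q_t(W_t)}=\log\frac{q_0(W_0)}{q_T(W_T)}-\sum_t\log\big(\pi_t\,|\det(I_d-\eta_tH_t)|\big).$$
The left side is integrable with mean $\mathcal I_T(s)$, because the batches take finitely many values. Every term on the right other than $\log q_T(W_T)$ is integrable, so that term is too. Take expectations and bound $h(W_T)$ as in Section C.1. ∎

## D Omitted Proofs in Section 5

### D.1 Proof of Proposition 5.1

Let $\mu$ be uniform on $\{e_1,\dots,e_d\}$ with $d\ge200n/x$. Take $f(w,z)=-\langle w,z\rangle$, $\ell(w,z)=\mathbb 1\{\langle w,z\rangle\le0\}$, any constant $\eta>0$, and $\sigma=\eta T/(nx)$.

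For a fixed sample the increments are independent, and the covariance of each has trace at most $\eta^2/b$. By (3), $\mathcal I_T(s)\le\eta^2T/(2b\sigma^2)$, so $K\mathcal I_T(s)/n\le x^2/2$.

At least $d-n$ coordinates never move, so $\mathbb EL_\mu(W_T)\ge\frac12-\frac n{2d}$. Let $N\sim\mathrm{Bin}(T,p)$ count the uses of $Z_1$. Its coordinate increases by at least $\eta N/b=\sigma xN/K$. By symmetry among the examples and concavity of $\Phi$ on $[0,\infty)$,
$$\tfrac12-\mathbb EL_S(W_T)\ge\mathbb E\big[\Phi(xN/K)-\tfrac12\big]\ge x\,\mathbb E\big[\Phi(N/K)-\tfrac12\big].$$
Since $\mathbb EN^2\le K^2+K\le2K^2$, the Paley–Zygmund inequality gives $\Pr(N\ge K/2)\ge1/8$. As $\Phi(1/2)-1/2>0.19$, we obtain $\mathcal E_\mu(\mathcal A)\ge0.19x/8-x/400\ge x/50$. ∎

### D.2 Proof of Theorem 5.1(a)

Each loss is convex and $\Gamma$-smooth, and $\eta\le1/(4\Gamma)$, so Assumption 1 holds. Put $R(w)=f_s(w)-f_s(w^*)$ and $f_i=f(\cdot,z_i)$. Smoothness and convexity give
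$$\|\nabla f_i(w)-\nabla f_i(w^*)\|^2\le2\Gamma\big(f_i(w)-f_i(w^*)-\langle\nabla f_i(w^*),w-w^*\rangle\big).$$
Averaging over $i$ yields $\frac1n\sum_i\|\nabla f_i(w)\|^2\le4\Gamma R(w)+2G^2$.

Let $U$ be a square-integrable function of $W_0$. Expand the square, then use convexity and $4\eta\Gamma\le1$, to get
$$\mathbb E\|W_t-U\|^2\le\mathbb E\|W_{t-1}-U\|^2-\eta\,\mathbb ER(W_{t-1})+2\eta\,\mathbb ER(U)+2\eta^2G^2.\tag{11}$$

*Accuracy.* Take $U=w^*+W_0$, so that $\|W_0-U\|\le D$. For a standard Gaussian vector $N$,
$$\frac d{dv}\mathbb Ef_s(w^*+\sqrt vN)=\frac12\mathbb E\operatorname{tr}\nabla^2f_s(w^*+\sqrt vN)\le\frac\Gamma2.$$
Hence $\mathbb ER(U)\le\sigma^2\Gamma/2$. Summing (11) gives
$$\frac1T\sum_{t=0}^{T-1}\mathbb ER(W_t)\le\frac{D^2}{\eta T}+\sigma^2\Gamma+2\eta G^2\le\frac\alpha4+\frac\alpha4+\frac\alpha2=\alpha.$$

*Stability.* Fix $t\le T-1$, so that $t\le16D^2G^2/\alpha^2$. Taking $U=w^*$ in (11) gives
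$$\operatorname{tr}\Lambda_t\le\mathbb E\|W_t-w^*\|^2\le d\sigma^2+D^2+2\eta^2G^2t\le d\sigma^2+3D^2.$$
The Hessians are positive semidefinite, so their nuclear norms are at most $\Gamma$. By (3),
$$\mathcal I_t(s)\le\frac{3D^2}{2\sigma^2}+\frac32\eta t\Gamma\le\frac{12D^2\Gamma}\alpha.$$
By (1), the iterate $W_t$ has $\Delta(s)\le2\sqrt{192}\,\Psi\le28\Psi$. Joint convexity of total variation extends this bound to a uniformly chosen iterate. ∎

### D.3 Proof of Theorem 5.1(b)

We first show that a stable algorithm cannot count accurately.

**Lemma D.1.** *Let $d,r$ be positive integers with $4dr\le n$. Let $\mathcal S$ be the set of samples in $\{0,\pm e_1,\dots,\pm e_d\}^n$ with $\|\sum_iz_i\|_\infty\le2r$. Suppose an algorithm with output $V\in\mathbb R^d$ has $\Delta(s)\le1/(64r)$ for all $s\in\mathcal S$. Then for some $s\in\mathcal S$,*
$$\mathbb E\Big\|V-\sum_iz_i\Big\|^2\ge\frac{dr^2}8.$$

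*Proof.* Let $m=\lfloor n/(4d)\rfloor$, so that $m\ge r$ and $m\ge n/(8d)$. Choose disjoint blocks $J_1,\dots,J_d\subseteq[n]$ of size $4m$, and set all other entries to zero. Independently for each $j$, draw $N_j$ uniformly from $\{-r,\dots,r\}$. Assign $e_j$ to a uniform subset of $J_j$ of size $2m+N_j$, and $-e_j$ to the rest of $J_j$. The resulting sample $S$ lies in $\mathcal S$, and the $j$th coordinate of its sum is $2N_j$.

Put $\varepsilon_j=\frac1m\mathbb E\sum_{i\in J_j}\delta_i(S)$. Then $\sum_j\varepsilon_j\le n/(64rm)\le d/(8r)$. So at least $d/2$ indices have $\varepsilon_j\le1/(4r)$. Fix such an index $j$. Let $Q_k$ be the law of $V_j/2$ given $N_j=k$, and let $F_k$ be its distribution function.

For $k<r$, draw $S$ given $N_j=k$, choose $i$ uniformly among the entries equal to $-e_j$, and flip that entry to obtain $S'$. Then $S'$ has the law of the sample given $N_j=k+1$. Given $S'$, the index $i$ is uniform among its entries equal to $e_j$. Both sets of entries have size at least $m$, and $S^{-i}=S'^{-i}$. By convexity and the triangle inequality,
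$$\mathrm{TV}(Q_k,Q_{k+1})\le\frac1m\mathbb E\Big[\sum_{i:Z_i=-e_j}\delta_i(S)\,\Big|\,N_j=k\Big]+\frac1m\mathbb E\Big[\sum_{i:Z_i=e_j}\delta_i(S)\,\Big|\,N_j=k+1\Big].$$
Summing gives $\sum_{k=-r}^{r-1}\mathrm{TV}(Q_k,Q_{k+1})\le(2r+1)\varepsilon_j$.

Let $Y=V_j/2-N_j$. For every real $y$,
$$\begin{aligned}\Pr(y<Y\le y+1)&=\frac1{2r+1}\sum_{k=-r}^r\big[F_k(y+k+1)-F_k(y+k)\big]\\&\le\frac1{2r+1}\Big(1+\sum_{k=-r}^{r-1}\big[F_k(y+k+1)-F_{k+1}(y+k+1)\big]\Big)\\&\le\frac1{2r+1}+\varepsilon_j\le\frac3{4r}.\end{aligned}$$
The interval $(-r/2,r/2]$ is a union of $r$ unit intervals, so $\Pr(|Y|\ge r/2)\ge1/4$. Hence $\mathbb E(V_j-2N_j)^2\ge r^2/4$. Summing over the at least $d/2$ such indices proves the bound on average over $S$, and therefore for some $s\in\mathcal S$. ∎

We now embed this counting problem in $\mathcal P(\Gamma,G,D)$. Set
$$\lambda=\frac{128\alpha}{D^2},\quad d=\min\Big\{\Big\lfloor\frac\Gamma\lambda\Big\rfloor,\Big\lfloor\frac n4\Big\rfloor\Big\},\quad x=\frac{\lambda nD}{2G\sqrt d},\quad r=\lceil x\rceil,\quad g=\frac{Gx}r.$$
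The conditions on $\alpha$ and $n$ give $d\ge1$ and $16\lambda^2D^2d\le16\lambda D^2\Gamma\le G^2$. The latter implies $x\le n/(8d)\le\lfloor n/(4d)\rfloor$, so $4dr\le n$.

Take $f(w,z)=\frac\lambda2\|w\|^2-g\langle w,z\rangle$ and $s\in\mathcal S$. The Hessian trace is $\lambda d\le\Gamma$. The minimizer is $w^*=\frac g{\lambda n}\sum_iz_i$, and
$$\|w^*\|\le\frac{2rg\sqrt d}{\lambda n}=D.$$
The mean squared gradient at $w^*$ is at most $g^2\le G^2$. Thus $(f,s)\in\mathcal P(\Gamma,G,D)$.

Suppose an algorithm with output $W$ has $\Delta(s)\le1/(64r)$ on all of $\mathcal S$. Apply Lemma D.1 to $V=\lambda nW/g$. For some $s\in\mathcal S$,
$$\mathbb Ef_s(W)-\min f_s=\frac\lambda2\mathbb E\|W-w^*\|^2\ge\frac\lambda2\cdot\frac{g^2}{\lambda^2n^2}\cdot\frac{dr^2}8=\frac{\lambda D^2}{64}=2\alpha.$$
So every $\alpha$-accurate algorithm has, for some $s\in\mathcal S$,
$$\Delta(s)>\frac1{64r}\ge2^{-7}\min\{1,1/x\}.$$
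If $d=\lfloor n/4\rfloor$, then $x\le n/(8d)\le1$ and the claim follows. Otherwise $d\ge\Gamma/(2\lambda)$, and
$$\frac1x\ge\frac{\sqrt2\,G\sqrt\Gamma}{nD\lambda^{3/2}}=2^{-10}\Psi.$$
In both cases $\Delta(s)\ge2^{-17}\min\{1,\Psi\}$. ∎
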